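\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{Remark}{\bf Remark}[section]
\newtheorem{Definition}{\bf Definition}[section]
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{{\mathbb R}}
\newcommand{\G}{{\mathbb G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{\LARGE \bf A Graph-Independent Discrete Distributed Observer of Polynomial Order and Cooperative Output Regulation of Linear Time-Delay Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear time-invariant distributed observers for a discrete-time leader when the communication graph is unknown. The graph is static and directed, has unit weights, and contains a path from the leader to each of the $N$ followers. Each follower knows $N$, its own label and the system matrix of the leader. We show that, for every leader, one observer of order polynomial in $N$ recovers the leader's state in finite time on all such graphs. The construction is randomized. If the leader is exponentially unstable, we also show that the order must grow at least linearly in $N$, that bounded order requires knowledge of the graph up to a distance proportional to $N$, and that observers with identical gains or with nonnegative averaging weights need exponential order. As an application, under the usual assumptions on the individual followers, the cooperative output regulation problem for linear time-delay multi-agent systems is solved by a graph-independent control law with no condition on the eigenvalues of the leader.
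\end{abstract}

\section{Introduction}

In cooperative output regulation, a group of followers must track the signal of a leader and reject disturbances, although only some of them can access the leader. A standard tool is the distributed observer \cite{SH}, which supplies each follower with an estimate of the leader's state. In continuous time, this observer works for every leader once its gain is large enough. There are finitely many digraphs with $N$ followers and unit weights, so one gain serves all the connected ones, and the designer need not know the graph.

Yan and Huang \cite{YH} pointed out that this argument fails in discrete time. They proposed a discrete distributed observer and found its exact existence condition. The condition always holds when the eigenvalues of the leader lie in the closed unit disc. Otherwise it limits the growth rate of the leader in terms of the spectrum of the graph. Conditions of this kind also arise for consensus by identical static or dynamic protocols \cite{YX,QQC} and for recent distributed state estimators \cite{FVGY}.

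Several ways around such conditions are known. The gains can be computed from the graph \cite{PM,MS,ZYFC}, for instance by passing the estimate along a spanning tree. Linear finite-time consensus schemes and node-variant graph filters \cite{SuH,SMR} also use coefficients that depend on the graph. Alternatively, the agents can communicate many times in each sampling period \cite{WLAM}, or leave the linear time-invariant class and switch between neighbors according to the age of their information \cite{MRBS}. None of these is the counterpart of the continuous-time result, that is, a fixed linear time-invariant observer which communicates once per step and works on every connected graph. Cancelling the eigenvalues of all graphs one after another gives such an observer, but its order is exponential in $N$.

In this paper, we show that polynomial order is enough. We consider static connected digraphs with unit weights, and followers with distinct labels. Let the leader have dimension $q$ and spectral radius $\rho$.
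\begin{enumerate}
\item For every leader, there is a graph-independent observer of order $O(qN^{13})$ whose estimates are exact after $O(N^{13})$ steps (Theorem \ref{T1}).
\item If $\rho>1$, every linear time-invariant observer that works on all these graphs, and whose gains use the graph only up to distance $R$, has order $\Omega(N/(R+1))$ (Theorem \ref{T2}).
\item If $\rho>1$, such an observer has exponential order when its gains are identical and graph-independent, or when it is formed from locally chosen convex combinations (Theorem \ref{T3}).
\end{enumerate}
Thus the least order of a graph-independent observer is bounded in $N$ exactly when $\rho\le1$, and it is $N^{\Theta(1)}$ otherwise. The first result removes the hypothesis on the observer from the regulation theorem of \cite{YH} (Theorem \ref{T4}). These results describe what the linear time-invariant class can do. The observer is too large for practical use, and the scheme of \cite{MRBS} is far cheaper where switching is allowed.

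The construction uses the isolation lemma of \cite{MVV}, which was applied to directed reachability in \cite{GW,RA}, and a union bound over all graphs as in \cite{AKLLR}. The algorithms of \cite{GW,RA} may inspect any edge at any time. A linear observer can only send signals along the edges, and it cannot test whether a random choice has succeeded. We overcome this by sending differences of estimates around closed walks, in such a way that an unsuccessful choice cannot undo an earlier success. The lower bounds use degree arguments of the type found in \cite{NS}.

Section \ref{S2} states the problem, and Section \ref{S3} builds the observer. The main results are proved in Section \ref{S4}. Section \ref{S5} gives an example, and Section \ref{S6} concludes.

\textbf{Notation.} $\one$ is the vector of ones, $\otimes$ is the Kronecker product, and $\adj$ is the adjugate. $J_i$ is the $N\times N$ matrix whose only nonzero entry is a $1$ in position $(i,i)$. A matrix is Schur if all its eigenvalues have modulus less than $1$. Graph terminology is collected in the Appendix.

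\section{Problem Formulation and Preliminaries}\label{S2}

As in \cite{YH}, the leader and the local disturbances are generated by
\begin{equation}\label{exo}
x_0(t+1)=S_0x_0(t),\qquad w_i(t+1)=Q_iw_i(t),
\end{equation}
where $S_0\in\R^{q\times q}$ has spectral radius $\rho$. With $v_i=\col(x_0,w_i)$, the followers $i=1,\dots,N$ are
\begin{equation}\label{sys}
\begin{split}
x_i(t+1)&=A_ix_i(t)+\textstyle\sum_{l=0}^hB_{il}u_i(t-r_l)+E_iv_i(t),\\
y_{mi}(t)&=\bar C_ix_i(t)+\textstyle\sum_{l=0}^h\bar D_{il}u_i(t-r_l)+\bar F_iv_i(t),\\
e_i(t)&=C_ix_i(t)+\textstyle\sum_{l=0}^hD_{il}u_i(t-r_l)+F_iv_i(t).
\end{split}
\end{equation}
Here $y_{mi}$ is the measurement, $e_i$ is the error, and $0=r_0<\dots<r_h=r$ are integer delays. We write $E_i=[E_{xi}\ E_{wi}]$, $\bar F_i=[\bar F_{xi}\ \bar F_{wi}]$ and $\bar S_i=\mathrm{diag}(S_0,Q_i)$.

The communication graph has nodes $0,1,\dots,N$, where $0$ is the leader. We put $a_{ij}=1$ if follower $i$ hears node $j\ne i$, and $a_{ij}=0$ otherwise. Let $\G_N$ be the set of such graphs that are connected, meaning that every follower is reachable from $0$. Then $|\G_N|\le2^{N^2}$. Define $H\in\R^{N\times N}$ by $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $i\neq j$, and let $b=H\one=\col(a_{10},\dots,a_{N0})$.

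We consider observers of the diffusive form
\begin{equation}\label{ob}
\begin{split}
\xi_i(t+1)&=\Phi_i\xi_i(t)+\Gamma_i\textstyle\sum_{j=0}^Na_{ij}\big(\psi_j(t)-\psi_i(t)\big),\\
\psi_i&=P_i\xi_i,\qquad \eta_i=M_i\xi_i,\qquad i=1,\dots,N,
\end{split}
\end{equation}
with $\psi_0=P_0x_0$. The vector $\psi_i$ is the message, $\eta_i$ is the estimate, and $\max_i\dim\xi_i$ is the order.

\begin{Definition}
An observer \emph{works} on a graph if it is exponentially stable when $x_0=0$, and $\eta_i(t)-x_0(t)\to0$ for all $i$ and all initial conditions. The observer \eqref{ob} is \emph{universal} if, with the same matrices, it works on every graph in $\G_N$.
\end{Definition}

\begin{Definition}
A control law solves the cooperative output regulation problem on a graph if the closed-loop system is exponentially stable when all $v_i=0$, and $e_i(t)\to0$ for all $i$ and all initial conditions.
\end{Definition}

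The following assumptions from \cite{YH} concern individual followers. They are needed only for regulation.

\begin{Assumption}\label{A1}
For each $i$, there is $K_i$ such that $x(t+1)=A_ix(t)+\sum_lB_{il}K_ix(t-r_l)$ is exponentially stable.
\end{Assumption}

\begin{Assumption}\label{A2}
For each $i$, there is $L_i$ such that
$\hat A_i=\left[\begin{smallmatrix}A_i&E_{wi}\\0&Q_i\end{smallmatrix}\right]-L_i[\bar C_i\ \bar F_{wi}]$ is Schur.
\end{Assumption}

\begin{Assumption}\label{A3}
For each $i$, there are $X_i$ and $U_i$ such that
\begin{equation}\label{re}
\begin{split}
X_i\bar S_i^{r+1}&=A_iX_i\bar S_i^r+\textstyle\sum_lB_{il}U_i\bar S_i^{r-r_l}+E_i\bar S_i^r,\\
0&=C_iX_i\bar S_i^r+\textstyle\sum_lD_{il}U_i\bar S_i^{r-r_l}+F_i\bar S_i^r.
\end{split}
\end{equation}
\end{Assumption}

\begin{Remark}\label{R1}
The observer of \cite{YH} is \eqref{ob} with $\Phi_i=S_0$, $\Gamma_i=\mu S_0$ and $P_0=P_i=M_i=I$. Its error matrix is $(I-\mu H)\otimes S_0$. For $\mu=1/N$, the matrix $I-\mu H$ is substochastic, and connectivity makes it Schur. So this observer is universal and of order $q$ when $\rho\le1$. We make no assumption on $\rho$ unless one is stated.
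\end{Remark}

\section{Discrete Distributed Observer}\label{S3}

We first reduce the design to an algebraic problem. A \emph{program} is a fixed finite sequence of operations on vectors in $\R^N$, starting from the zero vector. It may add vectors, multiply a vector by a diagonal matrix, and perform an \emph{exchange} $y\mapsto\beta b-Hy$. The diagonal matrices and the scalars $\beta$ do not depend on the graph. The \emph{length} of a program is its number of exchanges.

\begin{Lemma}\label{L1}
Suppose a program of length $n$ has output $\one$ on every graph in $\G_N$. Then, for every $S_0$, there is a universal observer of order $nq$. On every graph in $\G_N$, its system matrix is nilpotent and $\eta_i(t)=x_0(t)$ for $t\ge n$.
\end{Lemma}

\begin{Proof}
Let $y^k$ be the result of the $k$th exchange. There are graph-independent diagonal matrices $\Lambda_{kl}$ and $\Lambda_l$ such that
\[
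y^k=\beta_kb-H\sum_{l<k}\Lambda_{kl}y^l,\qquad \one=\sum_{l\le n}\Lambda_ly^l .
\]
Give follower $i$ the states $\xi_i^1,\dots,\xi_i^n\in\R^q$, and set
\[
\psi_0^k=\beta_kx_0,\qquad \psi_i^k=\sum_{l<k}(\Lambda_{kl})_{ii}\,\xi_i^l,\qquad \eta_i=\sum_{l\le n}(\Lambda_l)_{ii}\,\xi_i^l,
\]
\[
\xi_i^k(t+1)=S_0\sum_{j=0}^Na_{ij}\big(\psi_j^k(t)-\psi_i^k(t)\big).
\]
This has the form \eqref{ob}. The vectors $\xi^k=\col(\xi_1^k,\dots,\xi_N^k)$ satisfy
\[
\xi^k(t+1)=\beta_kb\otimes x_0(t+1)-\sum_{l<k}(H\Lambda_{kl}\otimes S_0)\,\xi^l(t).
\]
The system matrix is strictly block triangular, hence nilpotent. Induction on $k$ gives $\xi^k(t)=y^k\otimes x_0(t)$ for $t\ge k$. Therefore $\eta_i(t)=x_0(t)$ for $t\ge n$.
\end{Proof}

\begin{Remark}
Let $p$ be the product of the characteristic polynomials of all the matrices $H$, scaled so that $p(0)=1$. Then $\one=(I-p(H))\one$ is a fixed polynomial in $H$ applied to $b$. This is the idea of finite-time consensus \cite{SuH}, and it gives a program of length $N|\G_N|$. Our task is to find a short program.
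\end{Remark}

Assign a positive integer cost $c_i$ to each follower. A \emph{walk} is a sequence of followers $(i_0,\dots,i_\ell)$, $\ell\ge0$, in which each step follows an edge or stays at the same node. Its \emph{cost} is $c_{i_1}+\dots+c_{i_\ell}$, and its \emph{value} is $\prod_{k=1}^\ell(-h_{i_ki_{k-1}})$. A cheapest walk between two nodes repeats no node, so it has value $1$.

Let $(T_\omega)_{ij}$ be the sum of the values of the walks of cost $\omega$ from $j$ to $i$. Then $T_0=I$ and $T_\omega=0$ for $\omega<0$. Splitting off the last step gives
\begin{equation}\label{rec}
T_\omega=-\sum_{k=1}^NJ_kHT_{\omega-c_k},\qquad\omega\ge1 .
\end{equation}
For followers $o,i,j$ with $i\ne o$ and $j\ne i$, and for an integer $\nu\ge1$, define
\begin{equation}\label{theta}
\theta^{o}_{ij}(\nu)=a_{ij}\sum_{\omega=0}^{\nu}(T_{\nu-\omega})_{jo}\,(T_\omega)_{oi}.
\end{equation}
This is a signed count of closed walks that go from $i$ to $o$, then to $j$, and return by the edge $(j,i)$. No follower knows this number, but the network can multiply a signal by it.

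\begin{Lemma}\label{L2}
With at most $2\nu+2$ exchanges, a program can change a vector $z$ by
\begin{equation}\label{step1}
z_i\leftarrow z_i+\theta^o_{ij}(\nu)\,(z_j-z_i),
\end{equation}
leaving the other entries unchanged.
\end{Lemma}

\begin{Proof}
One exchange gives $y=-J_iHJ_jz-J_iz$. It has $y_i=a_{ij}z_j-z_i$, and its other entries vanish. Put $f_\omega=g_\omega=0$ for $\omega<0$, $f_0=y$, and
\[
f_\omega=-\sum_kJ_kHf_{\omega-c_k}\quad(\omega\ge1),\qquad
g_\omega=J_of_\omega-\sum_kJ_kHg_{\omega-c_k}\quad(\omega\ge0).
\]
By \eqref{rec}, $f_\omega=T_\omega y$ and $g_\nu=\sum_{\omega=0}^\nu T_{\nu-\omega}J_oT_\omega y$. Computing $g_\nu$ requires only $Hf_\omega$ and $Hg_\omega$ for $0\le\omega<\nu$, that is, $2\nu$ exchanges. One more exchange gives $-J_iHJ_jg_\nu$, which we add to $z$. Its $i$th entry is $\theta^o_{ij}(\nu)(a_{ij}z_j-z_i)$, and its other entries vanish. Since $a_{ij}^2=a_{ij}$, we have $\theta^o_{ij}(\nu)a_{ij}=\theta^o_{ij}(\nu)$, which gives \eqref{step1}.
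\end{Proof}

With the convention $z_0=1$, a single exchange also performs
\begin{equation}\label{step2}
z_o\leftarrow z_o+\frac1k(b-Hz)_o=z_o+\frac1k\sum_{j=0}^Na_{oj}(z_j-z_o).
\end{equation}
For a cost vector $c\in\{1,\dots,8N^2\}^N$, we combine these two steps into the following routines.
\begin{itemize}
\item $\mathrm{Copy}(o,i)$: for $\nu=16N^3,16N^3-1,\dots,1$, in this order, apply \eqref{step1} for every follower $j\ne i$.
\item $\mathrm{Flood}(o)$: perform $N$ sweeps, each of which applies $\mathrm{Copy}(o,i)$ for every follower $i\ne o$ in turn.
\item $\mathrm{Phase}(o)$: apply $\mathrm{Flood}(o)$. Then, for $k=1,\dots,N$, apply \eqref{step2} followed by $\mathrm{Flood}(o)$.
\item $\mathrm{Round}(c)$: apply $\mathrm{Phase}(o)$ for $o=1,\dots,N$.
\end{itemize}
The instructions depend only on $N$ and $c$. On a given graph, we say that $c$ \emph{isolates} $o$ if, for every other follower $i$ in the component of $o$, there is exactly one cheapest walk from $o$ to $i$ and exactly one from $i$ to $o$.

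\begin{Lemma}\label{L3}
Fix a graph and a follower $o$. A uniformly random $c\in\{1,\dots,8N^2\}^N$ isolates $o$ with probability at least $3/4$.
\end{Lemma}

\begin{Proof}
The isolation lemma \cite{MVV} states the following. If $N$ elements receive independent uniform costs in $\{1,\dots,K\}$, then any fixed nonempty family of subsets has a unique cheapest member with probability at least $1-N/K$. Indeed, given the other costs, at most one cost of an element allows it to lie in one cheapest member and not in another.

Apply this to the node sets of the paths between two given followers. A cheapest path is determined by its node set, since it visits its nodes in strictly increasing order of their least cost from its starting node. There are fewer than $2N$ ordered pairs to consider, so the probability of failure is at most $2N\cdot N/(8N^2)=1/4$.
\end{Proof}

Call a set $\mathcal U$ of followers \emph{closed} if its members hear only nodes in $\mathcal U\cup\{0\}$.

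\begin{Lemma}\label{L4}
Let $\mathcal U$ be closed, and suppose $z=1$ on $\mathcal U$.

(i) For every $c$, each step \eqref{step1} or \eqref{step2} preserves $z=1$ on $\mathcal U$.

(ii) Let $\mathcal C$ be a component disjoint from $\mathcal U$ such that $\mathcal U\cup\mathcal C$ is closed. Let $o\in\mathcal C$ hear at least one node outside $\mathcal C$. If $c$ isolates $o$, then $z=1$ on $\mathcal U\cup\mathcal C$ after $\mathrm{Round}(c)$.
\end{Lemma}

\begin{Proof}
(i) Each step changes one entry $z_i$ by a linear combination of differences $z_j-z_i$ with $a_{ij}=1$. These differences vanish when $i\in\mathcal U$.

(ii) Let $d(j,i)$ be the least cost of a walk from $j$ to $i$. For $i\in\mathcal C\setminus\{o\}$, let $p(i)\in\mathcal C$ be the predecessor of $i$ on the cheapest walk from $o$ to $i$, and put
\[
\nu_i=d(i,o)+d(o,i)-c_i\in[1,16N^3].
\]
If $\theta^o_{ij}(\nu)\ne0$, then $a_{ij}=1$ and
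\[
\nu\ge d(i,o)+d(o,j)\ge\nu_i .
\]
By isolation, the second inequality is an equality only for $j=p(i)$. For this $j$ and $\nu=\nu_i$, exactly one pair of walks contributes to \eqref{theta}, and both have value $1$. Hence $\theta^o_{i,p(i)}(\nu_i)=1$, and all the other coefficients with $\nu\le\nu_i$ vanish.

Since $\nu$ decreases during $\mathrm{Copy}(o,i)$, the last step with a nonzero coefficient is $z_i\leftarrow z_{p(i)}$. It erases the effect of all the earlier steps of this routine, whatever their coefficients were.

The edges $(p(i),i)$ form a tree on $\mathcal C$ rooted at $o$, and $\mathrm{Flood}(o)$ does not change $z_o$. By induction, from the end of the $k$th sweep onward, all the nodes of depth at most $k$ hold the value $z_o$. So $z$ is constant on $\mathcal C$ after each $\mathrm{Flood}(o)$.

Let $\kappa\in\{1,\dots,N\}$ be the number of nodes outside $\mathcal C$ that $o$ hears. By (i), all of them hold the value $1$. In $\mathrm{Phase}(o)$, step \eqref{step2} therefore multiplies $z_o-1$ by $1-\kappa/k$. For $k=\kappa$ it gives $z_o=1$, and the next flood gives $z=1$ on $\mathcal C$. By (i), applied to $\mathcal U\cup\mathcal C$, this persists.
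\end{Proof}

\section{Main Results}\label{S4}

\begin{Theorem}\label{T1}
For every $N$, there is an integer $n\le5000N^{13}$ such that every leader $S_0\in\R^{q\times q}$ has a universal observer \eqref{ob} of order $nq$. On every graph in $\G_N$, its system matrix is nilpotent, and $\eta_i(t)=x_0(t)$ for all $i$, all $t\ge n$ and all initial conditions.
\end{Theorem}

\begin{Proof}
Let $\tau=N^2+3N$, and draw $c^1,\dots,c^\tau$ independently and uniformly from $\{1,\dots,8N^2\}^N$. The program starts from $z=0$, applies $\mathrm{Round}(c^1),\dots,\mathrm{Round}(c^\tau)$, and outputs $z$.

Fix a graph in $\G_N$. List its components as $\mathcal C_1,\mathcal C_2,\dots$ so that each union $\mathcal C_1\cup\dots\cup\mathcal C_k$ is closed. By connectivity, each $\mathcal C_k$ contains a node $o_k$ that hears a node outside $\mathcal C_k$.

For the analysis, mark the components as follows. If $\mathcal C_k$ is the first unmarked component at the start of a round, mark it if the cost vector of that round isolates $o_k$, and otherwise call the round a failure. By Lemma \ref{L4}, $z=1$ on all marked components. By Lemma \ref{L3}, each round is a failure with conditional probability at most $1/4$, given the earlier rounds. If the output is not $\one$, at least $\tau-N$ rounds are failures. This has probability at most
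\[
2^\tau\,4^{-(\tau-N)}=2^{-N^2-N}.
\]
Summing over $\G_N$ shows that, with probability at least $1-2^{-N}$, the output is $\one$ on all graphs simultaneously. Fix cost vectors with this property.

By Lemma \ref{L2}, a step \eqref{step1} uses at most $34N^3$ exchanges. Hence Copy, Flood, Phase and Round use at most $544N^7$, $544N^9$, $1089N^{10}$ and $1089N^{11}$ exchanges, respectively. Since $\tau\le4N^2$, the length is at most $4356N^{13}$. Lemma \ref{L1} completes the proof.
\end{Proof}

\begin{Remark}
The random choice is made once, for given $N$, and the resulting observer is deterministic. Only an upper bound on the number of followers is needed, since an unused label can be treated as a follower that hears the leader and is heard by nobody. Since the initial conditions are arbitrary, the estimates are exact whenever the graph has been constant and connected for the last $n$ steps.
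\end{Remark}

\begin{Remark}
Theorem \ref{T1} also applies to distributed state estimation \cite{PM,MS}. Let a plant $x(t+1)=Ax(t)$ be jointly observable from the outputs of $N$ nodes. Let $O_j$ have full row rank, with kernel equal to the unobservable subspace of node $j$. Then $O_jx$ satisfies an autonomous linear equation, and node $j$ recovers it by a deadbeat observer. Run one universal observer for each $j$, with node $j$ as the leader. By joint observability, $x$ is a fixed linear function of $O_1x,\dots,O_Nx$. This gives one linear time-invariant estimator of polynomial order that is exact in finite time on every strongly connected digraph with unit weights.
\end{Remark}

We next show that the order must grow when $\rho>1$, even in a much larger class. Consider
\begin{equation}\label{gen}
\xi_i(t+1)=\Phi_i\xi_i(t)+\sum_{j\in\mathcal N_i}\Gamma_{ij}\psi_j(t),\qquad\psi_i=P_i\xi_i\in\R^m,\qquad\eta_i=M_i\xi_i,
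\end{equation}
where $\psi_0=x_0$ and $m\ge1$. A rule for choosing these matrices is \emph{$R$-local} if the matrices of follower $i$ depend only on $S_0$, $N$, $i$ and the pairs $(j,\mathcal N_j)$ for the followers $j$ that have a path of at most $R$ edges to $i$. This is what $i$ could learn in $R$ preliminary rounds of unrestricted communication. A universal observer \eqref{ob} gives a $0$-local rule.

\begin{Theorem}\label{T2}
Let $\rho>1$. Suppose an $R$-local rule gives a working observer \eqref{gen} of order at most $s$ on every graph in $\G_N$. If $N\ge(m+3)(R+2)$, then
\begin{equation}\label{lb}
s\ge\frac{(\rho-1)\,\rho^{\,N-(m+2)(R+2)}}{2^{m+3}N}.
\end{equation}
Moreover, for all $N$, $m$ and $R$, we have $s(R+1)\ge\gamma N$, where $\gamma>0$ depends only on $\rho$.
\end{Theorem}

\begin{Proof}
Put $n=m+2$ and $\ell=N-n(R+2)\ge R+2$. Arrange the followers into $n$ directed paths of $R+1$ nodes each, called branches, and one directed path of $n+\ell$ nodes, called the trunk. For $k\le n$, the $k$th trunk node also hears the last node of branch $k$. For $\sigma\in\{0,1\}^n$, the first node of branch $k$ hears the leader if $\sigma_k=0$, and hears the last trunk node if $\sigma_k=1$. This graph is connected exactly when $\sigma\ne\one$.

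By locality, the matrices of the trunk do not depend on $\sigma$, and those of branch $k$ depend only on $\sigma_k$. Let $\mathbf F_\sigma$ be the system matrix of the whole observer, and let $\mathbf D_\sigma=\mathrm{diag}(\Phi_i)$ be its block diagonal part.

We claim that $\mathbf D_\sigma$ is Schur. The graph with $\sigma=0$ is acyclic, so its system matrix is block triangular. This proves the claim for the trunk and for the branches with $\sigma_k=0$. For the remaining blocks, take $\sigma=\one$, but let trunk node $n+1$ hear the leader instead of its predecessor. This graph is connected and acyclic. Since $\ell>R$, the change is not visible to any branch node. The claim follows.

Choose $v\ne0$ with $S_0v=\lambda v$ and $|\lambda|=\rho$. By linearity we may use complex solutions. For $\sigma\ne\one$ and $x_0(t)=\lambda^tv$, there is a solution $\xi_i(t)=\lambda^t\bar\xi_i$, and convergence forces $M_i\bar\xi_i=v$. Let $\bar\xi$, $P$ and $M$ refer to the last trunk node. Solving \eqref{gen} along the branches and the trunk gives
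\[
\bar\xi=Z(\sigma)P\bar\xi+\zeta(\sigma),\qquad Z(\sigma)=\sum_k\sigma_kZ_k,\qquad\zeta(\sigma)=\sum_k(1-\sigma_k)\zeta_k,
\]
where $Z_k$ and $\zeta_k$ do not depend on $\sigma$. The polynomial $\chi(\sigma)=\det(I_m-PZ(\sigma))$ has degree at most $m$. For $\sigma\ne\one$, we obtain
\begin{equation}\label{id}
\chi(\sigma)v=M\big[Z(\sigma)\adj\big(I_m-PZ(\sigma)\big)P+\chi(\sigma)I\big]\zeta(\sigma).
\end{equation}
Every polynomial $f$ of degree less than $n$ satisfies
\begin{equation}\label{alt}
\sum_{\sigma\in\{0,1\}^n}(-1)^{\sigma_1+\dots+\sigma_n}f(\sigma)=0,
\end{equation}
because each of its monomials omits a variable. Both sides of \eqref{id} have degree at most $m+1<n$, so \eqref{id} also holds at $\sigma=\one$. Since $\zeta(\one)=0$, we get $\chi(\one)=0$.

On the other hand, $\chi$ is close to $1$ at every $\sigma\ne\one$. Deleting the edges that leave the last trunk node makes the graph acyclic. The matrix determinant lemma therefore gives
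\[
\chi(\sigma)=\frac{\det(\lambda I-\mathbf F_\sigma)}{\det(\lambda I-\mathbf D_\sigma)}
=\exp\Big(-\sum_{k\ge1}\frac{\tr\mathbf F_\sigma^k-\tr\mathbf D_\sigma^k}{k\lambda^k}\Big).
\]
Every cycle has more than $\ell$ edges, so the terms with $k\le\ell$ vanish. Both matrices are Schur and have size at most $sN$. Hence
\[
|\chi(\sigma)-1|\le e^\varepsilon-1,\qquad\varepsilon=\frac{2sN\rho^{-\ell}}{\rho-1}.
\]
Applying \eqref{alt} to $\chi-1$ gives $1\le(2^n-1)(e^\varepsilon-1)$. Thus $\varepsilon\ge-\log(1-2^{-n})\ge2^{-n}$, which is \eqref{lb}.

For the last assertion, we may take $m=s$ by letting each follower send its whole state, padded with zeros. If $(s+3)(R+2)>N/2$, then $s(R+1)>N/16$. Otherwise \eqref{lb} gives $s\,2^{s+3}N\ge(\rho-1)\rho^{N/2}$. Together with $s\ge1$, this implies $s\ge\gamma N$ for some $\gamma>0$ depending only on $\rho$.
\end{Proof}

\begin{Remark}
For $R=N$, each follower can select its predecessor on a shortest path from the leader, and order $q$ suffices. So, for $\rho>1$, the design radius needed for bounded order is $\Theta(N)$. For fixed $R$, \eqref{lb} shows that an observer of polynomial order needs messages of dimension $\Omega(N)$. With Remark \ref{R1}, Theorem \ref{T2} also shows that the assumption $\rho\le1$ of \cite{YH} is necessary and sufficient for universal observers of bounded order.
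\end{Remark}

Our construction uses the labels of the followers and coefficients of both signs. The next theorem shows that the two usual classes of observers cannot have polynomial order. An \emph{averaging observer} with $s$ registers is
\begin{equation}\label{avg}
\xi_i^k(t+1)=S_0\sum_{j\in\mathcal N_i\cup\{i\}}\sum_{l=1}^sp_{ij}^{kl}\,\xi_j^l(t),\qquad k=1,\dots,s,
\end{equation}
with $\xi_0^l=x_0$ and $\eta_i=\xi_i^1$. For each $(i,k)$, the weights $p_{ij}^{kl}$ are nonnegative and sum to $1$. They may depend on $S_0$, $N$, $i$ and $\mathcal N_i$.

\begin{Theorem}\label{T3}
Let $\rho>1$, $N\ge3$ and $n=\lfloor(N-1)/2\rfloor$.

\textit{Case (i):} A universal observer \eqref{ob} in which all followers have the same matrices $\Phi,\Gamma,P,M$ has order $s\ge\gamma'(1.1)^N$, where $\gamma'>0$ depends only on $\rho$.

\textit{Case (ii):} An averaging observer that works on every graph in $\G_N$ has $s\ge(1-1/\rho)2^n$ registers.
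\end{Theorem}

\begin{Proof}
\textit{Case (i):} Put $\delta=4(2/3)^n$. By decreasing $\gamma'$, we may assume $\delta\le1/8$. Given digits $\sigma_1=1$ and $\sigma_2,\dots,\sigma_n\in\{0,1\}$, form two chains of $n$ followers. All the other followers hear only the leader. Node $k<n$ of a chain hears node $k+1$ of the same chain, and node $n$ hears one of the other followers. In addition, node $k\le n$ hears node $1$ of the other chain if $\sigma_k=1$, and hears the leader if $\sigma_k=0$. This graph is connected.

The matrix $2I-H$ is nonnegative. Its block on the chains has a nonnegative Perron vector $y$ that is the same on both chains. Its Perron root $\beta_\sigma$ satisfies $\beta_\sigma y_k=y_{k+1}+\sigma_ky_1$ with $y_{n+1}=0$. Hence $\sum_k\sigma_k\beta_\sigma^{-k}=1$ and $\beta_\sigma\ge1$. The remaining diagonal block is the identity, so $\beta_\sigma$ is the Perron root of $2I-H$. Thus $2-\beta_\sigma$ is an eigenvalue of $H$ with a left eigenvector $\pi\ge0$ such that $\pi^T\one=1$.

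For $\beta\in[3/2,2]$, choosing the digits greedily gives $0\le1-\sum_k\sigma_k\beta^{-k}\le\beta^{-n}$. Then $0\le\beta_\sigma^{-1}-\beta^{-1}\le\beta^{-n}$, and so $0\le\beta-\beta_\sigma\le\delta$. Let $\Sigma$ be the set of numbers $2-\beta_\sigma$ that lie in $[0,1/2]$. Every point of $[0,1/2]$ is within $\delta$ of $\Sigma$. Put $\bar k=\lfloor(8\delta)^{-1/2}\rfloor$, so that $|\Sigma|\ge1/(4\delta)\ge\bar k$. Since $(3/2)^{1/4}>1.1$, it suffices to bound $\bar k/s$ in terms of $\rho$. We may assume $s<\bar k$.

For $\alpha\in\Sigma$, the matrix $\Phi-\alpha\Gamma P$ is Schur. Take $\lambda$, $v$ and $\bar\xi_i$ as in the previous proof, and let $\bar\xi=\sum_i\pi_i\bar\xi_i$. Then $(\lambda I-\Phi+\alpha\Gamma P)\bar\xi=\alpha\Gamma P_0v$ and $M\bar\xi=v$. Hence
\[
\det(\lambda I-\Phi+\alpha\Gamma P)\,v=\alpha M\adj(\lambda I-\Phi+\alpha\Gamma P)\,\Gamma P_0v .
\]
Both sides have degree at most $s<|\Sigma|$ in $\alpha$. So the identity holds at $\alpha=0$, and $\lambda$ is an eigenvalue of $\Phi$.

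For $k\le\bar k$, the polynomial $f(\alpha)=\tr(\Phi-\alpha\Gamma P)^k$ has degree at most $k$, and $|f|\le s$ on $\Sigma$. In the maximum norm on $[0,1/2]$, Markov's inequality states that $\|f'\|\le4k^2\|f\|$. Thus $\|f\|\le s+\|f\|/2$, and $|\tr\Phi^k|\le2s$.

Let $g(\zeta)=\exp(-\sum_{k=1}^{\bar k}\zeta^k\tr\Phi^k/k)$. Its Taylor coefficients are dominated by those of $(1-\zeta)^{-2s}$. Its Taylor polynomial of order $\bar k$ is $\det(I-\zeta\Phi)$, which vanishes at $1/\lambda$. Bounding the remainder gives
\[
(1-\rho^{-1})^{2s}\le|g(1/\lambda)|\le\rho^{-\bar k/2}(1-\rho^{-1/2})^{-2s}.
\]
Taking logarithms bounds $\bar k/s$ as required.

\textit{Case (ii):} Take a follower $o$ and $n$ pairs of followers. Any remaining follower hears only the leader. In each pair, declare one member open by an independent fair coin. The node $o$ hears both members of pair $1$. The open member of pair $k$ hears both members of pair $k+1$, or the leader if $k=n$. The other member hears only $o$. All these graphs are connected.

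The weights in \eqref{avg} define a Markov chain on the registers $(i,k)$, absorbed at the leader. Let $\mathbf P$ be its transition matrix on the registers of the followers. The system matrix is $\mathbf P\otimes S_0$, so the spectral radius of $\mathbf P$ is less than $1/\rho$.

Let $\pi_k$ be the probability that the chain started at $(o,k)$ is absorbed without another visit to the node $o$. On this event, it enters every pair at the open member. The weights used before it first enters a pair do not depend on the coin of that pair. Hence the mean of $\pi_k$ over the coins is at most $2^{-n}$, and there is a graph on which $\sum_k\pi_k\le s2^{-n}$.

We may assume $s<2^n$. On this graph, each excursion from $o$ takes at least one step and ends in absorption with conditional probability at most $s2^{-n}$. The chain therefore survives $t$ steps with probability at least $(1-s2^{-n})^t$. It follows that $1-s2^{-n}<1/\rho$.
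\end{Proof}

We finally return to regulation. Let $\eta_i$ be generated by the observer of Theorem \ref{T1}, and put $\hat v_i=\col(\eta_i,\hat w_i)$. We use the local controller of \cite{YH}:
\begin{equation}\label{ctr}
\begin{split}
u_i(t)&=K_i\hat x_i(t)+(U_i-K_iX_i)\hat v_i(t),\\
\begin{bmatrix}\hat x_i(t+1)\\ \hat w_i(t+1)\end{bmatrix}
&=\begin{bmatrix}A_i\hat x_i(t)+\sum_lB_{il}u_i(t-r_l)+E_i\hat v_i(t)\\ Q_i\hat w_i(t)\end{bmatrix}\\
&\quad+L_i\Big(y_{mi}(t)-\bar C_i\hat x_i(t)-\sum_l\bar D_{il}u_i(t-r_l)-\bar F_i\hat v_i(t)\Big).
\end{split}
\end{equation}

\begin{Theorem}\label{T4}
Under Assumptions \ref{A1}--\ref{A3}, for every $S_0$, the control law composed of \eqref{ctr} and the observer of Theorem \ref{T1} solves the cooperative output regulation problem for \eqref{exo}, \eqref{sys} on every graph in $\G_N$. Its matrices do not depend on the graph.
\end{Theorem}

\begin{Proof}
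We follow the cascade argument of \cite{YH}. Let $\tilde\eta_i=\eta_i-x_0$, $\varepsilon_i=\col(\hat x_i-x_i,\hat w_i-w_i)$, $\bar x_i=x_i-X_iv_i$ and $\bar u_i=u_i-U_iv_i$. Then
\[
\varepsilon_i(t+1)=\hat A_i\varepsilon_i(t)+\big(\col(E_{xi},0)-L_i\bar F_{xi}\big)\tilde\eta_i(t),
\]
and $\bar u_i-K_i\bar x_i$ is a linear function of $\varepsilon_i$ and $\tilde\eta_i$. For $t\ge r$, multiplying \eqref{re} by $v_i(t-r)$ and subtracting from \eqref{sys} gives
\[
\bar x_i(t+1)=A_i\bar x_i(t)+\sum_lB_{il}\bar u_i(t-r_l),\qquad e_i(t)=C_i\bar x_i(t)+\sum_lD_{il}\bar u_i(t-r_l).
\]
When all $v_i=0$, the closed loop is a cascade of the nilpotent observer and the exponentially stable systems of Assumptions \ref{A2} and \ref{A1}. So it is exponentially stable. In general, $\tilde\eta_i$ vanishes after finitely many steps. Hence $\varepsilon_i$, $\bar x_i$, $\bar u_i$ and $e_i$ tend to zero exponentially.
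\end{Proof}

\begin{Remark}
The lower bounds also apply to regulation in the worst case. Followers with $x_i(t+1)=0$, $y_{mi}=0$, $e_i=u_i-x_0$ and no local disturbance satisfy Assumptions \ref{A1}--\ref{A3}. For them, a control law \eqref{gen} with $u_i=\eta_i$ solves the regulation problem exactly when it works as an observer.
\end{Remark}

\section{An Example}\label{S5}

Let $S_0=2$ and $N=4$, with edges $(0,4)$, $(4,1)$, $(1,2)$, $(1,3)$, $(2,4)$ and $(3,4)$. Then
\[
H=\begin{bmatrix}1&0&0&-1\\-1&1&0&0\\-1&0&1&0\\0&-1&-1&3\end{bmatrix},\qquad
\det(H-\lambda I)=(1-\lambda)\big[(1-\lambda)^2(3-\lambda)-2\big].
\]
One eigenvalue is $1$, and another lies in $(0,1/4)$. The observer of Remark \ref{R1} would need both $\mu<3/2$ and $\mu>2$. So it fails even when the graph is known.

The followers form one component, and only follower $4$ hears the leader. The cost vector $c=(1,1,2,1)$ isolates $4$, with $p(1)=4$ and $p(2)=p(3)=1$. Counting walks gives $(T_1)_{44}=-3$, $(T_2)_{41}=1$ and $(T_3)_{41}=-4$. Hence
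\[
\theta^4_{14}(3)=-7,\qquad\theta^4_{14}(2)=1,\qquad\theta^4_{14}(1)=0 .
\]
The last two effective steps of $\mathrm{Copy}(4,1)$ are $z_1\leftarrow8z_1-7z_4$ and $z_1\leftarrow z_4$, and the second erases the first. Starting from $z=0$, the first three phases of $\mathrm{Round}(c)$ change nothing. In $\mathrm{Phase}(4)$, step \eqref{step2} with $k=1$ gives $z_4=1$, and the next flood gives $z=\one$.

For $c=(1,1,1,1)$, the two paths from $1$ to $4$ have equal cost. Then $\theta^4_{14}(2)=2$, and the last effective step is $z_1\leftarrow2z_4-z_1$, which is not a copy. By Lemma \ref{L4}(i), a round with these costs still cannot disturb $z=\one$ once it has been reached.

\section{Conclusion}\label{S6}

We have shown that every discrete-time linear leader has a linear time-invariant distributed observer of polynomial order that works on all static connected digraphs with $N$ labeled followers and unit weights. This yields cooperative output regulation of time-delay followers under assumptions on the individual followers only. For an exponentially unstable leader, the order must grow at least linearly, and it must grow exponentially for identical or averaging observers. We have not closed the gap between $N$ and $N^{13}$, and we have no explicit choice of the cost vectors. We also make no claim about the size of the transients or about perturbed weights. These questions remain open.

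\appendix[Graph]
An edge $(j,i)$ means that $i$ hears $j$, and $\mathcal N_i$ is the set of nodes that $i$ hears. No edge enters the leader, and there are no self-loops. A path is a sequence of distinct nodes, each joined to the next by an edge. Node $i$ is reachable from $j$ if there is a path from $j$ to $i$. A component is a maximal set of followers that are reachable from one another. The components can be ordered so that every edge between two of them goes from an earlier one to a later one.

\end{document}
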